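\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\soft}{\operatorname{soft}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{The Exact Limit of Debiasing the LASSO Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The debiased \textsc{Lasso} estimates one entry of an $s$-sparse signal in $\R^p$ from $n$ noisy measurements, up to a Gaussian error and a residual bias. Banerjee et al.\ \cite{BSSR} found a closed form for its debiasing matrix. Once the sensing matrix is drawn, their guarantee covers every sparse signal, provided that $n=\omega((s\log p)^2)$. We determine, including the constant, how far any estimator can improve on it. Let the sensing matrix be Gaussian, and let $n/s$, $p/n$ and $p/s^2$ grow like powers of $n$. With high probability over the matrix, the minimax mean squared error for one entry is
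\[
(1+o(1))\,\sigma^2\left[\frac1n+\left(\frac{c\,s\log(p/s^2)}{n}\right)^2\right].
\]
The constant $c$ comes from an obstacle problem for subharmonic functions. It falls from $1$ to $\sqrt{2/\pi}$ as $\log s/\log(p/s^2)$ grows. Over the usual range of \textsc{Lasso} penalties, the closed form has at best $2\log(p/s)$ in place of $c\log(p/s^2)$, and every feasible debiasing matrix leaves more than twice the minimax bias. The minimax risk is attained by applying the closed form twice, with a scalar nonlinearity in between.
\end{abstract}

\section{Introduction}
The $\ell_1$ penalty of the \textsc{Lasso} shrinks every large coefficient, and inference on a single coefficient requires a correction for this. The corrections of \cite{ZZ,vdG,JM14} add a linear function of the residual to the estimate. They leave a bias of order at most $\sigma s\log p/n$, which is negligible when $n=\omega((s\log p)^2)$. In \cite{JM14} the weights of the correction solve a convex program. Banerjee, Saunderson, Srivastava and Rajwade \cite{BSSR} rewrote this program in terms of a debiasing matrix $\bs W$. They showed that when the columns of the sensing matrix $\bs A$ have small inner products, the optimal $\bs W$ is $\bs A$ with rescaled columns.

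This guarantee is conditional on $\bs A$: one good matrix serves all sparse signals. That is what is needed when a sensing matrix is built once and used many times. The situation is different if the signal is fixed first and the error is averaged over a Gaussian matrix with known covariance. Debiasing then works up to nearly linear sparsity \cite{JM18,BZ}.

Several lower bounds are known in related settings. For an unknown design covariance, the order $s\log p/n$ cannot be avoided \cite{CG,JM18}; see \cite{XH26} for general linear functionals. For $\ell_\infty$ recovery, \cite{CLTZ} shows that about $s^2$ measurements are needed in a model where the instance may depend on the matrix. For fixed designs, \cite{AKK} gives near-optimal estimators under convex constraints, which exclude sparsity. In the Gaussian sequence model, the minimax risk for a linear functional of a sparse vector is known up to constant factors \cite{CCT,XH25}. A sharp constant is known for estimating the whole regression vector in $\ell_2$ \cite{GGWM}. None of these results gives the constant for one coefficient, so they do not decide whether the bias left by the closed form can be reduced.

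In this work, we find the minimax risk conditional on a Gaussian $\bs A$, with its constant, and compare it with the exact risk of the closed form. The analysis in \cite{BSSR} uses only the largest inner product between columns. The minimax risk depends on how many inner products there are of each size. Few columns are strongly correlated with the target column, so their coefficients can be shrunk lightly at little cost in variance. The many weakly correlated columns must be shrunk heavily, but they transmit little bias. The \textsc{Lasso} shrinks all columns equally, and no feasible $\bs W$ repairs this. Finding the best shrinkage rule for each size is an extremal problem for entire functions, and this problem produces the constant $c$.

\paragraph{Notation:} Matrices and vectors are in bold, $\bs a_{.k}$ is the $k$th column of $\bs A$, and $\bs e_k$ is the $k$th standard basis vector. We write $\|\bs v\|_{(s)}:=\max_{|K|\le s}\|\bs v_K\|_2$ and $\ell:=\log n$. The standard normal density is $\varphi$, and a non-bold $\xi$ is a standard normal variable. A complex variable is written $z=x+\mathrm{i}y$. Constants $C$ do not depend on $n$ or on the signal, and may change from line to line. Inequalities in proofs are claimed for large $n$.

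\section{An Overview of the Debiased LASSO and its Risk}
The measurements are
\begin{equation}\label{eq:model}
\bs y=\bs A\bs\beta^*+\bs\eta,\qquad \|\bs\beta^*\|_0\le s,\qquad \bs\eta\sim\N(\bs0,\sigma^2\bs I_n),
\end{equation}
with $\sigma$ known. By symmetry, we take $\beta_1^*$ as the target. Let $\bs{\hat\beta}_\lambda$ minimize $\frac1{2n}\|\bs y-\bs A\bs\beta\|_2^2+\lambda\|\bs\beta\|_1$. If $\bs w$ is the first column of $\bs W$, the debiased estimate is
\begin{equation}\label{eq:debias}
\hat\beta_{\bs w}:=\hat\beta_{\lambda,1}+\frac1n\bs w^\top(\bs y-\bs A\bs{\hat\beta}_\lambda).
\end{equation}
We call $\bs w$ \emph{feasible} if $\|\frac1n\bs A^\top\bs w-\bs e_1\|_\infty\le\mu$. Put $\rho:=\max_{i\ne j}|\bs a_{.i}^\top\bs a_{.j}|/\|\bs a_{.j}\|_2^2$. By Theorem 1 of \cite{BSSR}, when $\rho/(1+\rho)\le\mu\le1$ the feasible vector of least norm is
\begin{equation}\label{eq:closed}
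\bs w_e:=\frac{n(1-\mu)}{\|\bs a_{.1}\|_2^2}\,\bs a_{.1}.
\end{equation}

\subsection{The Worst-Case Risk for a Given Sensing Matrix}
For an estimator $\tilde\beta=\tilde\beta(\bs y,\bs A)$ of $\beta_1^*$, define
\[
R(\tilde\beta;\bs A):=\frac n{\sigma^2}\sup_{\|\bs\beta^*\|_0\le s}E\big[(\tilde\beta-\beta_1^*)^2\mid\bs A\big],
\qquad R^*(\bs A):=\inf_{\tilde\beta}R(\tilde\beta;\bs A).
\]
We make two assumptions.
\begin{enumerate}
\item[\textbf{G1:}] The entries of $\bs A$ are independent and standard normal.
\item[\textbf{G2:}] $s=n^{\alpha+o(1)}$ and $p=n^{\gamma+o(1)}$, with constants $\frac12\le\alpha<1<\gamma$.
\end{enumerate}
Put $\kappa_n:=s\ell/\sqrt n$. The sample size condition of \cite{BSSR} says that $\kappa_n\to0$. It holds whenever $\alpha<\frac12$, which is why we omit that range. The case $\alpha=\frac12$ contains the critical scale $\kappa_n\asymp1$. Below, $o_P$ refers to the randomness of $\bs A$.

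\begin{theorem}\label{th:W}
Assume \textbf{G1} and \textbf{G2}. Let $0\le\mu\le C\sqrt{\log p/n}$, and let $\lambda=(1+o(1))\sigma\sqrt{2b\ell/n}$ for a constant $b>\gamma-\alpha$.
\begin{enumerate}
\item[(a)] The closed form satisfies $R(\hat\beta_{\bs w_e};\bs A)=1+4b(\gamma-\alpha)\kappa_n^2+o_P(1+\kappa_n^2)$.
\item[(b)] Uniformly over all feasible $\bs w=\bs w(\bs A)$,
\[R(\hat\beta_{\bs w};\bs A)\ge1+4b(\gamma-1)\kappa_n^2-o_P(1+\kappa_n^2).\]
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:W}. The condition on $b$ says that $\lambda$ exceeds $\sigma\sqrt{2\log(p/s)/n}$ by a constant factor. It covers the universal choice $\sigma\sqrt{2\log p/n}$, its larger multiples, and the choice made in \cite{BZ}.

\section{The Minimax Risk}
For $T,V>0$, define the obstacle
\[
Q_{T,V}(z):=\tfrac12\min\{x^2+y^2-T,\;y^2+V\}.
\]
Let $\mathcal U(T,V)$ be the set of subharmonic functions $u$ on $\C$ such that $u\le Q_{T,V}$ on $\C$ and $u\le0$ on $\R$. Define
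\begin{align}
\tau(T,V)&:=\inf\{t>0:\ u(t)=0\text{ for some }u\in\mathcal U(T,V)\},\label{eq:tau}\\
c(v)&:=\sup_{0<T<1}\sqrt{2(1-T)}\;\tau(T,v).\label{eq:c}
\end{align}
The map $u\mapsto a\,u(\cdot/\sqrt a)$ shows that $\tau(aT,aV)=\sqrt a\,\tau(T,V)$. Put $D:=\max\{\gamma-2\alpha,0\}$. Let $B:=0$ if $D=0$, and otherwise let
\begin{equation}\label{eq:B}
B:=D\,c(\alpha/D)=\sup_{0<T<D}\sqrt{2(D-T)}\;\tau(T,\alpha).
\end{equation}

\begin{theorem}\label{th:main}
Under \textbf{G1} and \textbf{G2},
\[R^*(\bs A)=1+B^2\kappa_n^2+o_P(1+\kappa_n^2).\]
\end{theorem}

\begin{theorem}\label{th:c}
The function $c$ is nonincreasing and satisfies $\sqrt{2/\pi}\le c(v)<1$ for all $v>0$. Moreover, $c(v)\to1$ as $v\to0$, and $c(v)\to\sqrt{2/\pi}$ as $v\to\infty$.
\end{theorem}
Theorem~\ref{th:main} is proved in Appendices~\ref{app:upper} and~\ref{app:lower}, and Theorem~\ref{th:c} in Appendix~\ref{app:c}.

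\paragraph{Remarks:}
\begin{enumerate}
\item Suppose that $\gamma>2\alpha$. In the units of $\beta_1^*$, the minimax bias term is asymptotic to $c\,\sigma s\log(p/s^2)/n$. That of the closed form approaches $2\sigma s\log(p/s)/n$ as $b\downarrow\gamma-\alpha$.
\item Since $b>\gamma-1\ge D\ge B$, we have $2\sqrt{b(\gamma-1)}>2B$. Every estimator in Theorem~\ref{th:W} therefore has more than twice the minimax bias. If $\kappa_n\to\infty$, it has more than four times the minimax risk.
\item If $\gamma\le2\alpha$, the ratio of these risks tends to infinity. In this case Theorem~\ref{th:main} gives only $R^*=o_P(\kappa_n^2)$, and not the order of $R^*$.
\item The lower bound applies to all estimators, whatever their cost. They may use $s$, $\sigma$ and the distribution of $\bs A$.
\end{enumerate}

We outline the proof. The statistic $\bs a_{.1}^\top\bs y$ measures $\beta_1^*$ plus a linear functional of the other coefficients, whose weights are the inner products with $\bs a_{.1}$. About $s^2n^T$ columns have correlation $\sqrt{2(D-T)\ell/n}$ with $\bs a_{.1}$. On these columns, the unavoidable error per nonzero coefficient is $\sigma\tau(T,\alpha)\sqrt{\ell/n}$. The worst signal chooses the $T$ that maximizes the product, which gives \eqref{eq:B}. Lemmas~\ref{le:rule} and~\ref{le:prior} below make the role of $\tau$ precise.

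\subsection{An Estimator that Attains the Minimax Risk}
The first lemma constructs a shrinkage rule. As in \cite{CL}, we choose its mean function first and then estimate that function without bias.

\begin{lemma}\label{le:rule}
Fix $T,V,\epsilon>0$. There is $\epsilon'>0$ and, for all large $n$, a function $\psi:\R\to\R$ with the following properties. The mean $m(\theta):=E\psi(\theta+\xi)$ is odd, smooth and $1$-Lipschitz, and
\begin{enumerate}
\item[(i)] $|m(\theta)-\theta|\le(\tau(T,V)+\epsilon)\sqrt\ell$ for all $\theta\in\R$;
\item[(ii)] $\Var\psi(\theta+\xi)\le n^{V-\epsilon'}$ for all $\theta\in\R$;
\item[(iii)] $E\psi(\theta+\xi)^2\le n^{-T+\epsilon}$ for $|\theta|\le1$;
\item[(iv)] $\sup_{|\theta|\le1}|m^{(q)}(\theta)|=n^{-\omega(1)}$ for each fixed $q\ge0$.
\end{enumerate}
\end{lemma}
The proof is in Appendix~\ref{app:rule}. Algorithm~\ref{alg} places these rules between two closed-form debiasing steps, Steps 4 and 6. Step 2 is the standard device for splitting a Gaussian observation into two independent ones; see \cite{RY}.

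\begin{algorithm}[H]
\caption{Two-pass debiasing}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\bs A$, $\bs y$, $\sigma$, $\alpha$, $\gamma$, and a tolerance $\epsilon\in(0,1)$
\ENSURE An estimate $\tilde\beta_\epsilon$ of $\beta_1^*$
\STATE Let $\bs X$ have columns $\bs x_{.k}:=\bs a_{.k}/\|\bs a_{.k}\|_2$. Write $r_{kl}:=\bs x_{.k}^\top\bs x_{.l}$.
\STATE Draw $\bs\zeta\sim\N(\bs0,\sigma^2\bs I_n)$. With $\sigma_\epsilon:=\sigma\sqrt{1+\epsilon}$, set $\bs y':=(\bs y+\bs\zeta/\sqrt\epsilon)/\sigma_\epsilon$ and $\bs y'':=(\bs y-\sqrt\epsilon\,\bs\zeta)/\sigma_\epsilon$.
\STATE Let $\bs{\hat\theta}$ minimize $\frac12\|\bs y'-\bs X\bs\theta\|_2^2+\sqrt{2\gamma\ell/\epsilon}\,\|\bs\theta\|_1$.
\STATE Set $\bs z:=\bs{\hat\theta}+\bs X^\top(\bs y''-\bs X\bs{\hat\theta})$.
\STATE For $k\ge2$, let $T_k$ be the least positive multiple of $\epsilon$ with $nr_{1k}^2\ge2(D+2\epsilon-T_k)\ell$. Let $\psi_k$ be the rule of Lemma~\ref{le:rule} for $(T_k,\alpha,\epsilon)$.
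\STATE Return $\tilde\beta_\epsilon:=\dfrac{\sigma_\epsilon}{\|\bs a_{.1}\|_2}\Big(\bs x_{.1}^\top\bs y''-\sum_{k\ge2}r_{1k}\psi_k(z_k)\Big)$.
\end{algorithmic}
\end{algorithm}

We will show that, with $C_\gamma$ depending only on $\gamma$,
\begin{equation}\label{eq:upper}
R(\tilde\beta_\epsilon;\bs A)\le(1+\epsilon)\big[1+(B+C_\gamma\sqrt\epsilon)^2\kappa_n^2\big]+o_P(1+\kappa_n^2).
\end{equation}

\paragraph{Remarks:}
\begin{enumerate}
\item After the \textsc{Lasso} fit, the algorithm uses $O(np)$ arithmetic operations and $p-1$ evaluations of scalar functions. The rules come from a finite list that does not depend on the data.
\item The optimal rules are obtained from an existence theorem. Appendix~\ref{app:rule} also gives rules defined by explicit integrals, for which \eqref{eq:upper} holds with $D$ in place of $B$. These already gain the factor of two.
\end{enumerate}

\subsection{Signals that No Estimator Can Distinguish}
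The second lemma is dual to the first. The use of convex duality and complex analysis to find least favorable priors follows \cite{PW}.

\begin{lemma}\label{le:prior}
Fix $T,V>0$, $0<t<\tau(T,V)$ and $0<\epsilon<\frac14$. Let $s=n^{V+o(1)}$ and $N=\lceil s^2n^T\rceil$. For all large $n$, there is a probability measure $\pi_+$ on $[-\ell,\ell]$ with
\[
\pi_+(\theta\ne0)\le(1-\epsilon)\frac sN,\qquad\int\theta\,d\pi_+\ge(1-2\epsilon)\frac sN\,t\sqrt\ell,
\]
whose reflection $\pi_-$ satisfies $\mathrm{TV}\big((\pi_+*\varphi)^{\otimes N},(\pi_-*\varphi)^{\otimes N}\big)\to0$.
\end{lemma}
The proof is in Appendix~\ref{app:prior}. To transfer these priors to \eqref{eq:model}, we draw the signal first and then add a small spike, aligned with it, to the covariance of the matrix. Covariance perturbations are also used in \cite{CG}, where the covariance is an unknown parameter. Here the spike is a way of defining a prior that depends on $\bs A$. It is too weak to change the law of $\bs A$ in the limit, and its size is chosen to turn the regression into a sequence model.

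\section{Comparison of the Constants}
Table~\ref{tab} evaluates the bias terms of Theorems~\ref{th:W}--\ref{th:c}. The entries come from the formulas and not from simulation. The gap is widest when $p$ is close to $s^2$ or below it. At the critical sparsity with $p=n^{1.1}$, the bias of the closed form is more than twelve times the minimax bias.

\begin{table}[h]
\centering
\begin{tabular}{ccccc}
\toprule
$\alpha$&$\gamma$&closed form&any feasible $\bs W$&minimax value $B$\\
&&$2(\gamma-\alpha)$&$\ge2\sqrt{(\gamma-\alpha)(\gamma-1)}$&\\
\midrule
0.5&1.1&1.2&$\ge0.48$&in $[0.079,0.1)$\\
0.5&1.5&2.0&$\ge1.41$&in $[0.398,0.5)$\\
0.5&2.0&3.0&$\ge2.44$&in $[0.797,1)$\\
0.75&2.0&2.5&$\ge2.23$&in $[0.398,0.5)$\\
0.75&1.5&1.5&$\ge1.22$&$0$\\
\bottomrule
\end{tabular}
\caption{Worst-case bias in units of $\sigma s\log n/n$. The two \textsc{Lasso} columns use the limit $b\downarrow\gamma-\alpha$.}\label{tab}
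\end{table}

\section{Conclusion}
For a typical Gaussian sensing matrix, we have found the smallest worst-case error with which one entry of a sparse signal can be estimated. The closed form of \cite{BSSR} is asymptotically minimax in the range where its guarantee applies. Once the residual bias matters, both it and every other feasible debiasing matrix lose a factor of more than two in that bias, and a second closed-form pass removes the loss. We do not have an elementary formula for $c(v)$ at finite $v$. Our lower bound also relies on Gaussian entries, and we have not treated $p=n^{1+o(1)}$.

\appendix
\section{Additional proofs}

\subsection{Results used from complex analysis}
The first two facts are in Chapter 3 of \cite{Ran}. The third is Theorem 4.4.2 of \cite{Hor}.
\begin{enumerate}
\item[\textbf{F1:}] Let $u$ be subharmonic and bounded above on a plane domain whose complement contains a segment. If $\limsup u\le0$ at every finite boundary point, then $u\le0$.
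\item[\textbf{F2:}] If subharmonic functions $u_n$ are locally uniformly bounded above, then the upper semicontinuous regularization of $\limsup u_n$ is subharmonic or identically $-\infty$.
\item[\textbf{F3:}] If $\phi$ is subharmonic on $\C$ and $\int|h|^2e^{-\phi}<\infty$, then $\bar\partial v=h$ has a solution with $\int|v|^2e^{-\phi}(1+|z|^2)^{-2}\le\int|h|^2e^{-\phi}$. The integrals are with respect to area.
\end{enumerate}

\subsection{A lemma on the LASSO}
With probability tending to one, $\bs X=\bs A/\sqrt n$ has the restricted isometry property \cite[Chapter 9]{FR}
\begin{equation}\label{eq:rip}
\|\bs X_K^\top\bs X_K-\bs I\|_{\rm op}\le\varepsilon_n:=C\sqrt{s\ell/n}\qquad\text{for all }|K|\le2s.
\end{equation}
The matrix with normalized columns then satisfies \eqref{eq:rip} with a larger $C$. The following lemma is a variant of standard bounds; penalties of this size are analyzed in \cite{BLT}. We write $\soft$ for entrywise soft thresholding at level $\Lambda$.

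\begin{lemma}\label{le:lasso}
Assume \textbf{G2}, and let $\bs X$ satisfy \eqref{eq:rip}. Let $\bs y=\bs X\bs\theta+\bs\eta$ with $\|\bs\theta\|_0\le s$ and $\bs\eta\sim\N(\bs0,\bs I_n)$. Let $\bs{\hat\theta}$ minimize $\frac12\|\bs y-\bs X\bs t\|_2^2+\Lambda\|\bs t\|_1$, where $\Lambda=(1+o(1))\sqrt{2b\ell}$ and $b>\gamma-\alpha$. Put $\bs\Delta:=\bs{\hat\theta}-\bs\theta$ and $\bs\delta:=(\bs I-\bs X^\top\bs X)\bs\Delta$. Uniformly in $\bs\theta$:
\begin{enumerate}
\item[(a)] $\|\bs\delta\|_{(s)}\le Cs\ell/\sqrt n=o(\sqrt s)$ with probability at least $1-e^{-s}$;
\item[(b)] $\|\bs\delta\|_{(s)}+\|\bs\Delta\|_1\le Cn(1+\|\bs\eta\|_2^2)$ always;
\item[(c)] $E\|\bs{\hat\theta}-\soft(\bs\theta)\|_1^2\le Cs^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $S$ be the support of $\bs\theta$ and let $\bs\xi:=\bs X^\top\bs\eta$. Split $\bs\Delta$ into blocks of $s$ entries in decreasing order of magnitude. Applying \eqref{eq:rip} to each block gives
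\begin{equation}\label{eq:l1}
\|\bs\delta\|_{(s)}\le\varepsilon_n\big(\|\bs\Delta\|_{(s)}+\|\bs\Delta\|_1/\sqrt s\big).
\end{equation}
The optimality conditions say that $\bs{\hat\theta}=\soft(\bs\theta+\bs\xi+\bs\delta)$. Hence
\begin{equation}\label{eq:l2}
\|\bs\Delta\|_{(s)}\le\|\bs\delta\|_{(s)}+\|\bs\xi\|_{(s)}+\sqrt s\Lambda.
\end{equation}
Comparing the objective at $\bs{\hat\theta}$ and at $\bs\theta$ gives
\begin{equation}\label{eq:l3}
\tfrac12\|\bs X\bs\Delta\|_2^2+\Lambda\|\bs\Delta\|_1\le\bs\xi^\top\bs\Delta+2\sqrt s\Lambda\|\bs\Delta\|_{(s)}.
\end{equation}

Choose $a\in(0,1)$ with $a^2b>\gamma-\alpha$, and let $\mathcal E:=\{\|\bs\xi\|_{(s)}\le a\sqrt s\Lambda\}$. For $|K|=s$, the variable $\|\bs\xi_K\|_2^2$ is stochastically at most $(1+\varepsilon_n)\chi_s^2$. A Chernoff bound and a union bound over $K$ give
\[P(\mathcal E^c)\le\exp\{-(a^2b-\gamma+\alpha-o(1))s\ell\}\le e^{-s}.\]
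On $\mathcal E$, all but the $s$ largest entries of $\bs\xi$ have magnitude at most $a\Lambda$. Thus $\bs\xi^\top\bs\Delta\le\sqrt s\Lambda\|\bs\Delta\|_{(s)}+a\Lambda\|\bs\Delta\|_1$, and \eqref{eq:l3} gives $(1-a)\|\bs\Delta\|_1\le3\sqrt s\|\bs\Delta\|_{(s)}$. With \eqref{eq:l1} and \eqref{eq:l2}, this yields $\|\bs\delta\|_{(s)}\le C\varepsilon_n\sqrt s\Lambda$, which is (a).

For every $\bs\eta$, \eqref{eq:l3} gives $\|\bs\Delta\|_1\le2\sqrt s\|\bs\Delta\|_{(s)}+\|\bs\eta\|_2^2/(2\Lambda)$. Also $\|\bs\xi\|_{(s)}\le2\|\bs\eta\|_2$. Substituting in \eqref{eq:l1} and \eqref{eq:l2} proves (b).

On $\mathcal E$, the vector $\bs{\hat\theta}$ vanishes outside the union of $S$ and the positions of the $s$ largest entries of $\bs\xi$ and of $\bs\delta$. Therefore
\[
\|\bs{\hat\theta}-\soft(\bs\theta)\|_1\le3\sqrt s\|\bs\delta\|_{(s)}+\|\bs\xi_S\|_1+\|\soft(\bs\xi)\|_1.
\]
The first term is $o(s)$, and the second has second moment at most $2s^2$. The third is at most $s\Lambda$ on $\mathcal E$ and has mean at most $n^{\gamma-b+o(1)}$. Its second moment on $\mathcal E$ is thus $o(s^2)$. By (b) and Cauchy--Schwarz, $\mathcal E^c$ contributes $o(1)$. This proves (c).
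\end{proof}

\subsection{Proof of Theorem~\ref{th:W}}\label{app:W}
Take $\sigma=1$. Apply Lemma~\ref{le:lasso} with $\bs X=\bs A/\sqrt n$, $\bs\theta=\sqrt n\bs\beta^*$ and $\Lambda=\sqrt n\lambda$. With $\bs d:=\bs e_1-\bs A^\top\bs w/n$,
\[
\sqrt n(\hat\beta_{\bs w}-\beta_1^*)=\bs w^\top\bs\eta/\sqrt n+\bs d^\top\bs\Delta.
\]
Suppose that $\|\bs d\|_\infty\le C\sqrt{\ell/n}$. This holds for all feasible $\bs w$, and it holds for $\bs w_e$ with probability tending to one. By Lemma~\ref{le:lasso}(c), replacing $\bs\Delta$ by $\soft(\bs\theta)-\bs\theta$ changes the right side by $O(s\sqrt{\ell/n})=o(\kappa_n)$ in $L^2$. The vector $\soft(\bs\theta)-\bs\theta$ ranges over all $s$-sparse vectors with entries in $[-\Lambda,\Lambda]$. If $\Gamma(\bs d)$ is the sum of the $s$ largest $|d_k|$, it follows that
\begin{equation}\label{eq:riskW}
R(\hat\beta_{\bs w};\bs A)^{1/2}=\big(\|\bs w\|_2^2/n+\Lambda^2\Gamma(\bs d)^2\big)^{1/2}+o(\kappa_n).
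\end{equation}

\paragraph{The closed form:} The variables $g_k:=\bs a_{.1}^\top\bs a_{.k}/\|\bs a_{.1}\|_2$, $k\ge2$, are independent and standard normal. The sum of the $s$ largest $|g_k|$ is $(1+o_P(1))s\sqrt{2(\gamma-\alpha)\ell}$. The upper bound here follows as for $\mathcal E$ above, and the lower bound follows from a binomial count. For $\bs w_e$ we have $d_1=\mu$, $d_k=-(1-\mu)g_k/\|\bs a_{.1}\|_2$ and $\|\bs w_e\|_2^2/n=1+o_P(1)$. Now \eqref{eq:riskW} gives (a).

\paragraph{All feasible weights:} Feasibility implies $\|\bs w\|_2\ge n(1-\mu)/\|\bs a_{.1}\|_2=(1-o_P(1))\sqrt n$. Fix $0<a<\gamma-1$. For a unit vector $\bs v$, the half-space $\{\bs x:\bs v^\top\bs x\ge\sqrt{2a\ell}\}$ has Gaussian measure $q=n^{-a+o(1)}$. Half-spaces in $\R^n$ have VC dimension $n+1$. By the relative Vapnik--Chervonenkis inequality \cite{AST}, the probability that some half-space of measure $q$ contains fewer than $(p-1)q/2$ of $\bs a_{.2},\dots,\bs a_{.p}$ is at most
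\[4(2p)^{n+1}e^{-(p-1)q/16}.\]
This tends to zero because $\gamma-a>1$. Since $(p-1)q/2\ge s$, we get $\Gamma(\bs d)\ge s\sqrt{2a\ell}\,\|\bs w\|_2/n$ for all $\bs w$ at once. Substitute in \eqref{eq:riskW} and let $a\uparrow\gamma-1$ to obtain (b). \qed

\subsection{Proof of the upper bound in Theorem~\ref{th:main}}\label{app:upper}
It suffices to prove \eqref{eq:upper}. Indeed, averaging over $\bs\zeta$ removes the randomization without increasing the risk, and $\epsilon$ is arbitrary.

\paragraph{Properties of the matrix:} For $k\ne l$ we have $P(|r_{kl}|\ge a)\le2e^{-na^2/2}$. Hence, with probability tending to one, \eqref{eq:rip} holds and $\bar r:=\max_{k\ne l}|r_{kl}|\le\sqrt{6\gamma\ell/n}$. The levels $T_k$ take finitely many values $T\le D+3\epsilon$. By Markov's inequality, with probability tending to one, each value $T$ is taken at most $\ell p\,n^{T-D-2\epsilon}$ times. Consequently
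\begin{equation}\label{eq:count}
\sum_{k\ge2}n^{-T_k+\epsilon}\le n^{2\alpha-\epsilon+o(1)}.
\end{equation}
Fix a matrix with these properties. If $T_k\ge2\epsilon$, minimality of $T_k$ gives $nr_{1k}^2<2(D+3\epsilon-T_k)\ell$. If $T_k=\epsilon$, we use $|r_{1k}|\le\bar r$. Appendix~\ref{app:c} shows that $\tau(T,\alpha)\le\sqrt{2T}$. In both cases, \eqref{eq:B} then gives
\begin{equation}\label{eq:percoord}
|r_{1k}|\,(\tau(T_k,\alpha)+\epsilon)\sqrt\ell\le(B+C_\gamma\sqrt\epsilon)\,\ell/\sqrt n.
\end{equation}

\paragraph{Decomposition of the error:} Put $\theta_k:=\|\bs a_{.k}\|_2\beta_k^*/\sigma_\epsilon$. Then $\bs y'=\bs X\bs\theta+\bs\eta'$ and $\bs y''=\bs X\bs\theta+\bs\eta''$, where $\bs\eta'\sim\N(\bs0,\bs I/\epsilon)$ and $\bs\eta''\sim\N(\bs0,\bs I)$ are independent. We have
\[
\bs z=\bs\theta+\bs\delta+\bs\xi,\qquad\bs\delta:=(\bs I-\bs X^\top\bs X)(\bs{\hat\theta}-\bs\theta),\qquad\bs\xi:=\bs X^\top\bs\eta''.
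\]
Here $\bs\xi$ is independent of $\bs\delta$ and has covariance matrix $(r_{kl})$. The rescaled error is
\begin{equation}\label{eq:err}
\frac{\|\bs a_{.1}\|_2}{\sigma_\epsilon}(\tilde\beta_\epsilon-\beta_1^*)=\xi_1+\sum_{k\ge2}r_{1k}\big(\theta_k-\psi_k(z_k)\big).
\end{equation}
Condition on $\bs y'$. Lemma~\ref{le:lasso}, applied to $\sqrt\epsilon\,\bs y'$, shows that $\|\bs\delta\|_{(s)}\le\sqrt s$ outside an event of probability $e^{-s}$. By Lemma~\ref{le:lasso}(b) and Lemma~\ref{le:rule}(i)--(ii), the conditional $L^2$ norm of \eqref{eq:err} is always at most $n^C(1+\|\bs\eta'\|_2^2)$. The exceptional event therefore contributes $o(1)$ to the risk.

Assume now that $\|\bs\delta\|_{(s)}\le\sqrt s$. Let $K$ consist of the indices $k\ge2$ that lie in the support of $\bs\theta$ or carry one of the $s$ largest $|\delta_k|$. Let $K':=\{2,\dots,p\}\setminus K$. Then $|K|\le2s$ and $\sum_{k\in K}|\delta_k|\le2s$. For $k\in K'$, we have $\theta_k=0$ and $|\delta_k|\le1$.

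\paragraph{Bias:} Let $m_k$ be the mean function of $\psi_k$. For $k\in K$,
\[|\theta_k-m_k(\theta_k+\delta_k)|\le|\theta_k-m_k(\theta_k)|+|\delta_k|,\]
and the first term on the right vanishes if $\theta_k=0$. For $k\in K'$, we use Lemma~\ref{le:rule}(iv). By \eqref{eq:percoord}, the conditional mean of \eqref{eq:err} has magnitude at most
\[(B+C_\gamma\sqrt\epsilon)\kappa_n+2s\bar r+o(1),\]
and $s\bar r=o(\kappa_n)$.

\paragraph{Variance:} In terms of the Hermite polynomials $H_q$, we have $\psi_k(\theta+\xi)=\sum_qm_k^{(q)}(\theta)H_q(\xi)/q!$ in $L^2$. Also, $E[H_q(\xi_k)H_{q'}(\xi_l)]$ equals $q!\,r_{kl}^q$ if $q=q'$ and is zero otherwise. For any index set $J$, this gives
\[
\Var\Big(\sum_{k\in J}r_{1k}\psi_k(z_k)\Big)\le\bar r^2\sum_{q\ge1}\big\|(r_{kl}^q)_{k,l\in J}\big\|_{\rm op}\sum_{k\in J}\frac{m_k^{(q)}(\theta_k+\delta_k)^2}{q!}.
\]
For $J=K$, every operator norm is at most $2$, by \eqref{eq:rip} and the Schur product theorem. Lemma~\ref{le:rule}(ii) bounds the variance by $4\bar r^2s\,n^{\alpha-\epsilon'}=o(\kappa_n^2)$, where $\epsilon'$ is the least of finitely many positive constants.

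For $J=K'$, fix an integer $q_0>2\gamma$, so that $p\bar r^{q_0}\le1$. The terms with $q<q_0$ sum to $o(1)$ by Lemma~\ref{le:rule}(iv). For $q\ge q_0$, the absolute row sums, and hence the operator norm, are at most $2$. By Lemma~\ref{le:rule}(iii) and \eqref{eq:count}, these terms sum to at most $2\bar r^2n^{2\alpha-\epsilon+o(1)}=o(\kappa_n^2)$.

Thus \eqref{eq:err} equals $\xi_1$ plus its conditional mean, up to $o(1+\kappa_n)$ in $L^2$, uniformly in $\bs\beta^*$. Since $\|\bs a_{.1}\|_2^2/n\to1$ in probability, \eqref{eq:upper} follows. \qed

\subsection{Proof of the lower bound in Theorem~\ref{th:main}}\label{app:lower}
Take $\sigma=1$. Signals supported on $\{1\}$ give $R^*\ge n/\|\bs a_{.1}\|_2^2$, which settles the case $D=0$. Let $D>0$. Fix $0<T<D$, $0<t<\tau(T,\alpha)$ and $0<\epsilon<\min\{D-T,\frac14\}$. Take $N$ and $\pi_\pm$ from Lemma~\ref{le:prior} with $V=\alpha$.

\paragraph{Choice of columns:} Let $g_k:=\bs a_{.1}^\top\bs a_{.k}/\|\bs a_{.1}\|_2$ and $g_*:=\sqrt{2(D-T-\epsilon)\ell}$. The number of $k\ge2$ with $g_k\in[g_*,g_*+1]$ is binomial with mean $n^{2\alpha+T+\epsilon+o(1)}$. With probability tending to one it exceeds $N$. Let $J$ consist of the first $N$ such indices.

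Condition on $\bs a_{.1}$, on all $g_k$, and on the columns outside $J$. The estimates below are uniform in these values. Let the rows of $\bs O$ be an orthonormal basis of $\bs a_{.1}^\perp$. The remaining randomness is the $(n-1)\times N$ matrix $\bs G:=\bs O\bs A_J$, whose entries are independent and standard normal. For a signal supported on $\{1\}\cup J$, write $\bs v:=\bs\beta^*_J$ and $L:=\sum_{k\in J}g_kv_k$. The data are equivalent to
\[
y_0=\|\bs a_{.1}\|_2\beta_1^*+L+\eta_0,\qquad\bs{\tilde y}=\bs G\bs v+\bs{\tilde\eta},
\]
with independent standard normal noise.

\paragraph{A prior that depends on the matrix:} Define a joint law $\mathbb Q$ as follows.
\begin{enumerate}
\item Draw a uniform sign $\omega$. Draw $\bs\theta$ from $\pi_\omega^{\otimes N}$ conditioned on $\|\bs\theta\|_0\le s-1$, an event of probability $1-o(1)$.
\item Set $\bs v:=\bs\theta/\sqrt{(1+\epsilon)n}$, so that $\|\bs v\|_2^2\le s\ell^2/n\to0$.
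\item Draw the rows of $\bs G$ independently from $\N(\bs0,(\bs I-\bs v\bs v^\top)^{-1})$.
\item Draw an independent $h\sim\N(0,n)$, set $\beta_1^*:=(h-L)/\|\bs a_{.1}\|_2$, and generate the data.
\end{enumerate}
For each value of $\bs G$, the conditional law of the signal is a prior on $s$-sparse vectors. Its Bayes risk is a lower bound on the minimax risk for that matrix. The pair $(h,y_0)=(h,h+\eta_0)$ is independent of $(L,\bs G,\bs{\tilde y})$. Therefore
\begin{equation}\label{eq:bayes}
R^*(\bs A)\ge\frac n{\|\bs a_{.1}\|_2^2}\Big(\frac n{n+1}+E_{\mathbb Q}\big[\Var_{\mathbb Q}(L\mid\bs G,\bs{\tilde y})\,\big|\,\bs G\big]\Big).
\end{equation}

\paragraph{The law of the matrix is almost unchanged:} Given $\bs v$, a row $\bs x$ has likelihood ratio $(1-\|\bs v\|_2^2)^{1/2}e^{(\bs v^\top\bs x)^2/2}$ with respect to $\N(\bs0,\bs I)$. Under $\N(\bs0,\bs I)$, the product of the ratios for $\bs v$ and $\bs v'$ has mean
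\[
\Big(1-\frac{(\bs v^\top\bs v')^2}{(1-\|\bs v\|_2^2)(1-\|\bs v'\|_2^2)}\Big)^{-1/2}\le e^{(\bs v^\top\bs v')^2}.
\]
Let $\bs v,\bs v'$ be independent draws, and let $Y\le s$ be the size of the intersection of their supports. Then $n(\bs v^\top\bs v')^2\le Y^2\ell^4/n\le Y$. Removing the conditioning on sparsity costs a factor $1+o(1)$. So the $\chi^2$ divergence of the $\mathbb Q$-law of $\bs G$ from the standard Gaussian law satisfies
\begin{equation}\label{eq:chi}
1+\chi^2\le Ee^Y\le(1+o(1))\big(1+(e-1)s^2/N^2\big)^N\to1.
\end{equation}

\paragraph{The data do not reveal the sign:} For a row $\bs x$ and its response $y$,
\[
\bs x^\top(\bs I-\bs v\bs v^\top)\bs x+(y-\bs v^\top\bs x)^2=\|\bs x-y\bs v\|_2^2+(1-\|\bs v\|_2^2)y^2.
\]
Given $\bs v$, we may therefore generate the data as
\[
\bs{\tilde y}\sim\N\big(\bs0,(1-\|\bs v\|_2^2)^{-1}\bs I\big),\qquad\bs G=\bs{\tilde y}\bs v^\top+\bs\Xi,
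\]
where $\bs\Xi$ is an independent standard Gaussian matrix.

Let $\bar v:=N\int\theta^2d\pi_+/((1+\epsilon)n)$; the value is the same for $\pi_-$. By Chebyshev's inequality, $\|\bs v\|_2^2-\bar v$ is of order at most $\sqrt s\,\ell^2/n=o(n^{-1/2})$ in probability. The total variation distance between $\N(\bs0,a\bs I_{n-1})$ and $\N(\bs0,a'\bs I_{n-1})$ is at most $C\sqrt n|a/a'-1|$. At a cost $o(1)$ in total variation, we may thus replace $\|\bs v\|_2^2$ by $\bar v$ in the law of $\bs{\tilde y}$, and then drop the conditioning on sparsity.

After these changes, $\bs{\tilde y}$ is independent of $(\omega,\bs\theta)$. Given $\bs{\tilde y}$, a sufficient statistic is
\[
\bs G^\top\bs{\tilde y}/\|\bs{\tilde y}\|_2\sim\N(a\bs\theta,\bs I_N),\qquad a:=\|\bs{\tilde y}\|_2/\sqrt{(1+\epsilon)n}.
\]
With probability tending to one, $a\le1$. The statistic can then be simulated from $\N(\bs\theta,\bs I_N)$ by scaling and adding noise. By Lemma~\ref{le:prior}, the laws of $(\bs G,\bs{\tilde y})$ given $\omega=1$ and $\omega=-1$ are at total variation distance $o(1)$. Hence $\mathbb Q(\omega=1\mid\bs G,\bs{\tilde y})\to\frac12$ in $\mathbb Q$-probability.

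\paragraph{The posterior variance:} Under $\pi_\omega^{\otimes N}$, the variable $L$ has variance at most $(g_*+1)^2s\ell^2/n\to0$. Its mean is $\omega L_0$, where
\[
L_0\ge\frac{1-2\epsilon}{\sqrt{1+\epsilon}}\sqrt{2(D-T-\epsilon)}\;t\,\kappa_n.
\]
So $L-\omega L_0\to0$ in $\mathbb Q$-probability. With $\mathbb Q$-probability tending to one, the posterior therefore gives each sign mass $\frac12-o(1)$ and keeps $L$ within $o(1)$ of $\omega L_0$ with mass $1-o(1)$. On that event,
\[\Var_{\mathbb Q}(L\mid\bs G,\bs{\tilde y})\ge(1-o(1))L_0^2-o(1).\]
By Markov's inequality, the conditional probability of this event given $\bs G$ tends to one in $\mathbb Q$-probability. Since variances are nonnegative, the conditional expectation in \eqref{eq:bayes} obeys a bound of the same form with $\mathbb Q$-probability tending to one. This is an event about $\bs G$ alone, so by \eqref{eq:chi} its Gaussian probability also tends to one. Finally, let $\epsilon\downarrow0$ and $t\uparrow\tau(T,\alpha)$, and take the supremum over $T$. \qed

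\subsection{Proof of Theorem~\ref{th:c}}\label{app:c}
The function $\tau$ is nonincreasing in $V$, so $c$ is nonincreasing. By scaling, $c(v)=\sup_T\sqrt{2T(1-T)}\,\tau(1,v/T)$. Hence
\[\tau(1,2v)/\sqrt2\le c(v)\le\tau(1,v)/\sqrt2.\]
It suffices to show that $2/\sqrt\pi\le\tau(1,V)<\sqrt2$, and that these bounds are the limits as $V\to\infty$ and $V\to0$.

\paragraph{The strict upper bound:} Put $t=\sqrt2$. For small $\epsilon>0$, consider the subharmonic function
\[
u(z):=-\tfrac12\Re(z-t)^2+\epsilon\log\big|e^{3(z-t)}(2-e^{3(z-t)})\big|.
\]
Then $u(t)=0$. The logarithm is at most $H(x):=3(x-t)+\log(2+e^{3(x-t)})$. The function $H$ is $6$-Lipschitz, with $H(t/2)\le-1$ and $H(t)=\log3$. Therefore
\begin{align*}
u-\tfrac12(|z|^2-1)&\le-(x-t/2)^2+\epsilon H(x)\le-\epsilon+9\epsilon^2\le-\epsilon/2,\\
u-\tfrac12y^2&\le-\tfrac12(x-t)^2+\epsilon H(x)\le\epsilon\log3+18\epsilon^2\le V/2.
\end{align*}
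On $\R$, the logarithm is nonpositive for $x\le t+\frac13\log2$ and at most $C(x-t)^2$ otherwise. So $u\le0$ on $\R$, and $u\in\mathcal U(1+\epsilon,V)$. It follows that $\tau(1,V)\le\tau(1,V/(1+\epsilon))\le\sqrt{2/(1+\epsilon)}$.

\paragraph{The limit $V\to0$:} Let $V\le1$, $u\in\mathcal U(1,V)$ and $x_1:=\sqrt{2(1+V)}$. The function $u+\frac12\Re(z-x_1)^2$ is bounded above on the strip $x_1/2\le x\le x_1$, and is at most $V/2$ on both edges. By \textbf{F1}, $u(x)\le\frac12(V-(x-x_1)^2)$ on $[x_1/2,x_1]$. Also $u<0$ on $[0,1)$, and $x_1/2\le1$. Thus $\tau(1,V)\ge x_1-\sqrt V$, which tends to $\sqrt2$.

\paragraph{The solution for $V=\infty$:} Put $\phi(z):=\frac12(|z|^2-\frac\pi4)$ and $\Omega:=\{x>0,\ x^2-y^2>\frac12\}$. With the principal square root, define
\[
u_*(z):=\Re\int_1^z\sqrt{1-w^2}\,dw\qquad\text{on }\Omega\setminus[1,\infty).
\]
The integrand is purely imaginary on both sides of the slit, so $u_*$ extends continuously by $0$ to $[1,\infty)$. Set $u_*(z):=u_*(-z)$ on $-\Omega$, and $u_*:=\phi$ elsewhere.

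In the slit domain, $\partial_xu_*-\mathrm i\,\partial_yu_*=\sqrt{1-z^2}$. On the hyperbola $\partial\Omega$ we have $1-z^2=\bar z^2$, so the gradients of $u_*$ and $\phi$ agree there. The values agree too, because at the vertex
\[
-\int_{1/\sqrt2}^1\sqrt{1-x^2}\,dx=\frac14-\frac\pi8=\phi(1/\sqrt2).
\]
Thus $u_*$ is $C^1$ across the hyperbolas, and is subharmonic away from the slits. In $\Omega$, the derivative $\partial_yu_*$ has the sign of $y$. Hence $u_*\ge0$ near each point of $(1,\infty)$, and the sub-mean inequality holds at those points. The points $\pm1$ are removable by continuity. So $u_*$ is subharmonic on $\C$.

In $\Omega$ we have $|1-z^2|\le|z^2|$ and $\Re(1-z^2)\le\Re z^2$. The identity $(\Re\sqrt w)^2=(|w|+\Re w)/2$ then gives $0\le\partial_xu_*\le x$. Integrating horizontally from the hyperbola, we obtain
\begin{equation}\label{eq:ustar}
u_0:=\tfrac12\big(y^2-\tfrac\pi4\big)\le u_*\le\phi\qquad\text{on }\C.
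\end{equation}
On $\R$, the function $u_*$ is negative for $|x|<1$ and zero otherwise.

\paragraph{The lower bound:} Let $u\in\mathcal U(\pi/4,V)$. On $\Omega\setminus[1,\infty)$, the function $u-u_*$ is subharmonic, and it is bounded above by \eqref{eq:ustar}. It is at most $0$ on the hyperbola and on the slit. By \textbf{F1}, $u\le u_*$ in $\Omega$. Hence $u<0$ on $(0,1)$ and $\tau(\pi/4,V)\ge1$. By scaling, $\tau(1,V)\ge2/\sqrt\pi$ for all $V$.

\paragraph{The limit $V\to\infty$:} Put $u_1:=(1-\epsilon)u_*+\epsilon y^2/2$ with $0<\epsilon<1$. Take a smooth $\chi_0:\R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Let
\[\chi(z):=\chi_0(M^{-1}\log|z|),\qquad u:=\chi u_1+(1-\chi)u_0.\]
For $|z|\ge1$, we have $|u_1-u_0|\le C|z|^2$ and $|\nabla(u_1-u_0)|\le C|z|$. Also $|\nabla\chi|\le C/(M|z|)$ and $|\nabla^2\chi|\le C/(M|z|^2)$ for $M\ge1$. The Laplacians of $u_0$ and $u_1$ are at least $\epsilon$ as distributions, so that of $u$ is at least $\epsilon-C/M$. Thus $u$ is subharmonic for large $M$.

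Moreover $u\le\frac12(|z|^2-(1-\epsilon)\pi/4)$, $u\le0$ on $\R$, $u(1)=0$, and $u-y^2/2$ is bounded above. Hence $\tau((1-\epsilon)\pi/4,V)\le1$ for all large $V$. Rescale and let $\epsilon\downarrow0$. \qed

\subsection{Proof of Lemma~\ref{le:rule}}\label{app:rule}
Write $Q=Q_{T,V}$. Choose $u\in\mathcal U(T,V)$ and $0<t_0<\tau(T,V)+\epsilon/3$ with $u(t_0)=0$. Put $t_1:=t_0+\epsilon/3$. Fix $\epsilon_0\in(0,\frac12)$ with $2\epsilon_0T<\epsilon$. We will choose $\epsilon_1$ small in terms of these, and then $\epsilon_2$ small in terms of $\epsilon_1$. The constants $c_0,C_0>0$ depend only on $t_0$ and $t_1$. Put $\ell':=(1-\epsilon_0)\ell/2$.

\paragraph{From $u$ to an entire function:} We construct $r>0$ and an entire $f$ with $f(t_0)=1$ and
\begin{equation}\label{eq:f}
\log|f(z)|\le\tfrac12\epsilon_2\ell(1+|z|^2)+
\begin{cases}\ell'Q(z)&\text{for all }z,\\0&\text{for }|y|\le r.\end{cases}
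\end{equation}
Applying \textbf{F1} on the strips $0<\pm y<1$ gives $u(z)\le(1+V)|y|/2$ for $|y|\le1$. Let $\bar u(z):=\sup_{|w-z|\le2r}u(w)$. For small $r$, we have $\bar u\le Q+\epsilon_2(1+|z|^2)/4$ everywhere, and $\bar u\le\epsilon_2/4$ for $|y|\le r$.

Let $u_r$ be the convolution of $u$ with a smooth radial probability density supported in the disc of radius $r$. It is smooth and subharmonic, and $u_r(t_0)\ge0$. Take a smooth cutoff $\chi$ that equals $1$ near $t_0$ and is compactly supported in $\{u_r>-\epsilon_2/4\}$. Apply \textbf{F3} with weight $2\ell'u_r$ to solve $\bar\partial v=\bar\partial\chi/(z-t_0)$. Then $f:=\chi-(z-t_0)v$ is entire. Since $v$ is holomorphic near $t_0$, we have $f(t_0)=1$. Moreover
\[
\int|f|^2e^{-2\ell'u_r}(1+|z|^2)^{-3}\le Ce^{\ell'\epsilon_2/2}.
\]
The sub-mean inequality for $|f|^2$ on discs of radius $r$ gives
\[|f(z)|\le C(1+|z|)^3\exp\big(\ell'\epsilon_2/4+\ell'\bar u(z)\big),\]
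which implies \eqref{eq:f}.

\paragraph{Localization:} Let $g(z):=(z/t_0)\exp\{(1-z^2/t_0^2)/2\}$. Then $g(t_0)=1$, and
\[
\log|g(z)|\le\frac12+\frac{3y^2-x^2}{4t_0^2},\qquad\log g(x)\le-c_0(1+x^2)\quad\text{for }x\ge t_1.
\]
Choose an odd integer $d\in[\epsilon_1\ell,2\epsilon_1\ell]$, and define
\[
F(z):=g(z)^d\big[f(z)\overline{f(\bar z)}+f(-z)\overline{f(-\bar z)}\big],\qquad I:=\int_0^\infty F(x)\,dx.
\]
The function $F$ is entire, odd and nonnegative on $[0,\infty)$, with $F(t_0)\ge1$. On a small fixed disc about $t_0$, \eqref{eq:f} gives $|F|\le n^{C_0\epsilon_2/2}$. Cauchy's estimate for $F'$ then shows that $I\ge n^{-C_0\epsilon_2}$. If $\epsilon_2$ is small enough in terms of $\epsilon_1$, the bounds on $f$ and $g$ yield
\begin{gather}
\int_{t_1}^\infty xF(x)\,dx\le n^{-c_0\epsilon_1/2}=o(I),\label{eq:tail}\\
\ell^{-1}\log|F(z)/I|\le(1-\epsilon_0)Q(z)+C_0\epsilon_1(1+y^2).\label{eq:F}
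\end{gather}
In \eqref{eq:F}, the negative $x^2$ term from $g^d$ absorbs the term $\epsilon_2x^2$ from \eqref{eq:f}. Choose $\epsilon_1$ so that $C_0\epsilon_1\le\frac14\epsilon_0\min\{1,T,V\}$.

\paragraph{The mean function:} Define an entire function $m$ by $m(0)=m'(0)=0$ and $m''(z)=F(z/\sqrt\ell)/(I\sqrt\ell)$. It is odd, and $0\le m'\le1$ on $\R$. By \eqref{eq:tail}, for real $\theta$,
\[
|\theta-m(\theta)|\le\int_0^\infty(1-m')=\frac{\sqrt\ell}I\int_0^\infty xF(x)\,dx\le(t_1+o(1))\sqrt\ell.
\]
This proves (i). With $a:=1-\epsilon_0/2<1$, \eqref{eq:F} gives
\[|m''(z)|^2\le\min\big\{n^{-(1-2\epsilon_0)T}e^{a|z|^2},\ n^{aV}e^{ay^2}\big\}.\]
Taylor's formula along a segment now gives, for real $\theta$,
\begin{align}
|m(z)|&\le|z|^2n^{-(1-2\epsilon_0)T/2}e^{a|z|^2/2},\label{eq:m1}\\
|m(\theta+z)-m(\theta)|&\le|z|+|z|^2n^{aV/2}e^{ay^2/2}.\label{eq:m2}
\end{align}
The function $m$ vanishes to order at least $d$ at $0$, and $|m|\le n$ on $|z|=\sqrt\ell$. By the Schwarz lemma, $|m|\le n(2/\sqrt\ell)^d=n^{-\omega(1)}$ on $|z|\le2$. Cauchy's estimates give (iv).

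\paragraph{The rule:} Define $\psi(x):=E\,m(x+\mathrm i\xi)$. By \eqref{eq:m2} this converges and has at most linear growth. It is real by symmetry. Let $\xi'$ be an independent copy of $\xi$. The law of $\xi'+\mathrm i\xi$ is rotation invariant, so the mean value property gives $E\psi(\theta+\xi')=m(\theta)$. The Hermite expansion and integration in polar coordinates give
\[
E\psi(\theta+\xi)^2=\sum_{q\ge0}\frac{m^{(q)}(\theta)^2}{q!}=\frac1\pi\int_\C|m(\theta+z)|^2e^{-|z|^2}.
\]
For $|\theta|\le1$, this is at most $Cn^{-(1-2\epsilon_0)T}$ by \eqref{eq:m1}, which proves (iii). The variance is the same integral with $m(\theta)$ subtracted from $m(\theta+z)$. It is at most $Cn^{aV}$ by \eqref{eq:m2}, which proves (ii). \qed

\medskip
For explicit rules, take $t_0=\sqrt{2T}$ and $f(z)=\exp\{-\ell'(z-t_0)^2/2\}$. This $f$ satisfies \eqref{eq:f}, because $x^2+(x-t_0)^2\ge T$. The rest of the proof gives the lemma with $\sqrt{2T}$ in place of $\tau(T,V)$. In \eqref{eq:upper}, $B$ is then replaced by $\sup_T2\sqrt{T(D-T)}=D$.

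\subsection{Proof of Lemma~\ref{le:prior}}\label{app:prior}
Let $\pi_0$ be the uniform distribution on $[-\ell,\ell]$, and put
\[
f_0:=\frac12\varphi+\frac{\epsilon s}N\,\pi_0*\varphi,\qquad M^2:=\frac{\ell^3s^2}N,\qquad\mathcal B:=\Big\{\psi:\int\psi^2f_0\le M^2\Big\}.
\]
For $\psi\in\mathcal B$, the function $m_\psi(z):=\int\psi(w)\varphi(w-z)\,dw$ is entire.

\paragraph{Every rule in $\mathcal B$ is biased:} We claim that, for large $n$,
\begin{equation}\label{eq:claim}
\sup_{|\theta|\le\ell}|\theta-m_\psi(\theta)|\ge t\sqrt\ell\qquad\text{for all }\psi\in\mathcal B.
\end{equation}
For real $\theta$, Cauchy--Schwarz gives $|m_\psi(z)|^2\le e^{|z-\theta|^2}E\psi(\theta+\xi)^2$. We have $E\psi(\xi)^2\le2M^2$. Also, each interval of length one in $[-\ell,\ell]$ contains a point $\theta$ with $E\psi(\theta+\xi)^2\le2\ell NM^2/(\epsilon s)$. Consequently
\begin{equation}\label{eq:growth}
|m_\psi(z)|^2\le n^{o(1)}\min\big\{n^{-T}e^{|z|^2},\ n^Ve^{y^2}\big\}\qquad\text{for }|x|\le\ell.
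\end{equation}
Suppose that \eqref{eq:claim} fails for functions $\psi_n$ along a subsequence. The functions $u_n(z):=\ell^{-1}\log|m_{\psi_n}(\sqrt\ell z)|$ are subharmonic. By \eqref{eq:growth}, $u_n\le Q_{T,V}+o(1)$ on compact sets. The failure of \eqref{eq:claim} gives $u_n\le o(1)$ on compact subsets of $\R$. It also gives $u_n(t')\ge0$ for any fixed $t'\in(t,\tau(T,V))$ and large $n$.

Let $u$ be the upper semicontinuous regularization of $\limsup u_n$. Then $u(t')\ge0$ and $u\le Q_{T,V}$, and $u$ is subharmonic by \textbf{F2}. Fix $x_0\in\R$. On each half of the unit disc about $x_0$, we have $u_n\le o(1)$ on the diameter and $u_n\le C$ on the arc. The harmonic measure of the arc at $z$ is at most $C|z-x_0|$. The maximum principle gives $u_n(z)\le o(1)+C|z-x_0|$, so $u(x_0)\le0$. Thus $u\in\mathcal U(T,V)$ and $u(t')=0$. This contradicts $t'<\tau(T,V)$ and proves \eqref{eq:claim}.

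\paragraph{Duality:} Consider $\int(\theta-m_\psi(\theta))\,d\nu(\theta)$, where $\psi\in\mathcal B$ and $\nu$ is a signed measure on $[-\ell,\ell]$ of total variation norm at most one. These two convex sets are compact in the weak and weak-$*$ topologies, respectively. The integral is affine and continuous in each argument. By the minimax theorem \cite{Sion} and \eqref{eq:claim}, some $\nu$ satisfies
\[
\int\theta\,d\nu-M\Big(\int\frac{(\nu*\varphi)^2}{f_0}\Big)^{1/2}\ge t\sqrt\ell.
\]
Since $f_0$ is even, the inequality persists when $\nu$ is replaced by its odd part. So we may take $\nu$ odd, with
\[\int\theta\,d\nu\ge t\sqrt\ell,\qquad\int\frac{(\nu*\varphi)^2}{f_0}\le\frac{\ell^2}{M^2}.\]

\paragraph{The priors:} Let $\pi_\pm$ be the measure
\[
\frac{\epsilon s}N\,\pi_0+\frac{(1-2\epsilon)s}N\,(|\nu|\pm\nu),
\]
completed to a probability measure by an atom at zero. Because $\nu$ is odd, $\pi_+$ and $\pi_-$ are reflections of each other, and $|\nu|\pm\nu$ has mass at most one. The stated bounds on the mass and the mean follow. Finally, $\pi_-*\varphi\ge f_0$, so
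\[
\chi^2(\pi_+*\varphi\,\|\,\pi_-*\varphi)\le\frac{4s^2}{N^2}\cdot\frac{\ell^2}{M^2}=\frac4{N\ell}.
\]
The $\chi^2$ divergence of the $N$-fold products is at most $e^{4/\ell}-1$, which tends to zero. \qed

\begin{thebibliography}{99}
\bibitem{AST} M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. \emph{Discrete Appl. Math.}, 47, 1993.
\bibitem{AKK} T. B. Armstrong, M. Koles\'ar and S. Kwon. Bias-aware inference in regularized regression models. arXiv:2012.14823.
\bibitem{BSSR} S. Banerjee, J. Saunderson, R. Srivastava and A. Rajwade. Fast debiasing of the LASSO estimator. arXiv:2502.19825, 2025. Also in \emph{Trans. Mach. Learn. Res.}, 2026.
\bibitem{BLT} P. C. Bellec, G. Lecu\'e and A. B. Tsybakov. Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.}, 46, 2018.
\bibitem{BZ} P. C. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. \emph{Bernoulli}, 28, 2022.
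\bibitem{CG} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Ann. Statist.}, 45, 2017.
\bibitem{CL} T. T. Cai and M. G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39, 2011.
\bibitem{CLTZ} Z. Chen, J. Li, K. Tian and Y. Zhu. Separating oblivious and adaptive models of variable selection. arXiv:2602.16568.
\bibitem{CCT} O. Collier, L. Comminges and A. B. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. \emph{Ann. Statist.}, 45, 2017.
\bibitem{FR} S. Foucart and H. Rauhut. \emph{A Mathematical Introduction to Compressive Sensing}. Birkh\"auser, 2013.
\bibitem{GGWM} Y. Guo, S. Ghosh, H. Weng and A. Maleki. A note on the minimax risk of sparse linear regression. arXiv:2405.05344.
\bibitem{Hor} L. H\"ormander. \emph{An Introduction to Complex Analysis in Several Variables}. North-Holland, third edition, 1990.
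\bibitem{JM14} A. Javanmard and A. Montanari. Confidence intervals and hypothesis testing for high-dimensional regression. \emph{J. Mach. Learn. Res.}, 15, 2014.
\bibitem{JM18} A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. \emph{Ann. Statist.}, 46, 2018.
\bibitem{PW} Y. Polyanskiy and Y. Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.
\bibitem{Ran} T. Ransford. \emph{Potential Theory in the Complex Plane}. Cambridge University Press, 1995.
\bibitem{RY} D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. \emph{Biometrika}, 110, 2023.
\bibitem{Sion} M. Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem{vdG} S. van de Geer, P. B\"uhlmann, Y. Ritov and R. Dezeure. On asymptotically optimal confidence regions and tests for high-dimensional models. \emph{Ann. Statist.}, 42, 2014.
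\bibitem{XH25} J. Xie and D. Huang. Minimax and adaptive estimation of general linear functionals under sparsity. arXiv:2509.25595.
\bibitem{XH26} J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.
\bibitem{ZZ} C.-H. Zhang and S. S. Zhang. Confidence intervals for low dimensional parameters in high dimensional linear models. \emph{J. R. Stat. Soc. B}, 76, 2014.
\end{thebibliography}

\end{document}
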